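# Midpoint projection from quantized data: a short proof of consistency and a corrected covariance

Claude

*Autonomous unpublished manuscript*

***Abstract*— Risuleo, Bottegal, and Hjalmarsson identify finite impulse response models by least squares on the midpoints of the quantization intervals, followed by a bias compensation. Their main theorem states that the result is consistent when the quantizer is uniform and the input and the noise are independent Gaussian white sequences. We give a short proof under these assumptions. The noise turns the quantizer staircase into a function whose slope is bounded away from zero, and this yields uniqueness, almost-sure consistency, and an explicit error bound without theta-function identities. The same theorem contains a formula for the asymptotic covariance. We show that this formula is false in general, and we prove the correct one.**

***Index Terms*— System identification, quantized data, bias compensation, monotone maps.**

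## I. Introduction

A quantized sensor reports only an interval that contains the signal. A simple way to identify a linear system from such data is to replace each interval by its midpoint and apply least squares. The estimate is cheap to compute, but a coarse quantizer makes it biased.

This approach was analyzed by Risuleo, Bottegal, and Hjalmarsson [1]. They showed that the midpoint estimate maximizes a variational bound on the likelihood [1, Theorem 8]. For uniform quantization and Gaussian white input and noise, they computed its asymptotic bias [1, Theorem 14]. Their main result [1, Theorem 17] asserts that compensating for this bias gives a consistent estimate with a specified asymptotic covariance.

The argument in [1] obtains the moments of the quantization error by Poisson summation and averages them over the input. It then recognizes a theta function in the bias and applies Jacobi's transformation formula to show that the compensation equation has only one solution. That step is written out for a normalized noise-free case and extended by analogy. We know of no other proof.

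Several related ideas are well established. With Gaussian regressors, a static nonlinearity only rescales the least-squares limit [2], [3], and the scale can be recovered from a scalar equation [4]. The Fourier expansion of the quantization error is classical [5], as is the smoothing of a nonlinearity by dither [6]. Wahlberg, Welsh, and Ljung [7] identify Wiener systems by inverting the map from the parameters to the best linear approximation. Assuming invertibility, they obtain a covariance of the sandwich form that we find below. Closest to our argument is the work of Juditsky and Nemirovski [8], who observe that a monotone link function gives a monotone moment map and derive error bounds from strong monotonicity; see also [9].

Our contribution is to apply this observation to the estimator of [1]. We recognize the bias map as the moment map of a smoothed staircase, and we bound the slope of that staircase from below. The consistency proof then consists of two short lemmas and the law of large numbers, and it uses no result from [1]. The covariance formula in [1, Theorem 17] cannot be proved as stated: for every noise level and quantization step, it fails for all sufficiently small impulse responses. We replace it by the correct limit, in the same sense of convergence of second moments.

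Section II fixes the notation, and Section III treats the variational property of the midpoints. Section IV contains the whole consistency proof. Section V deals with the covariance, Section VI gives two extensions, and Section VII concludes. The remaining proofs are in the Appendix.

## II. Problem formulation

The unobserved output of the system is

$$w_k=U_k^Tg_0+\varepsilon_k,\qquad U_k=[u_{k-1},\dots,u_{k-n}]^T,$$

where $g_0\in\mathbf R^n$. The noise $\varepsilon_k$ is i.i.d. Gaussian with mean zero, variance $\sigma^2>0$, and density $p$. For $k=1,\dots,N$, we know $U_k$ and the bounded quantization interval $[a_k,b_k)$ that contains $w_k$.

Let $\bar z$ be the vector of midpoints $\bar z_k=(a_k+b_k)/2$, and let $U$ be the matrix with rows $U_k^T$. For $U$ of full column rank and a fixed matrix $K\succ0$, define

$$\hat g^{\rm LS}=(U^TU)^{-1}U^T\bar z,\qquad \hat g^{\rm MAP}=(U^TU+\sigma^2K^{-1})^{-1}U^T\bar z. \tag{1}$$

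The asymptotic results concern the setting of [1, Theorems 14 and 17], which we call the *Gaussian setting*:

- The input is i.i.d. Gaussian with mean zero and variance $\lambda^2>0$, and it is independent of the noise.
- The thresholds are the integer multiples of $L>0$, so that $\bar z_k=q(w_k)$ with $q(w)=L\lfloor w/L\rfloor+L/2$.

In this setting, $U$ has full column rank almost surely for $N\ge n$. Indeed, the determinant of its first $n$ rows is a nonzero polynomial in the inputs.

With $\omega_m=2\pi m/L$, put

$$\beta_m(g)=\exp\Big\{-\frac{\omega_m^2}{2}\big(\lambda^2\|g\|^2+\sigma^2\big)\Big\},\qquad B(g)=2\sum_{m\ge1}\beta_m(g),$$

and let $F(g)=(1+B(g))\,g$. The bias-compensated estimate of [1, Eq. (25)] is defined by

$$F(\hat g^{\rm BC})=\hat g^{\rm LS}. \tag{2}$$

*Problem 1:* In the Gaussian setting, show that (2) has a unique solution, that this solution converges to $g_0$, and find its asymptotic covariance.

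## III. Variationally-optimal estimates

We first recover [1, Theorem 8 and Corollary 9]. Here the quantizer need not be uniform, and the input is arbitrary. With $\mu_k=U_k^Tg$, the approximation in [1] of the $k$th likelihood factor is

$$I_k(g)=\frac{b_k-a_k}{\sqrt{2\pi\sigma^2}}\exp\Big\{-\frac{(b_k-\mu_k)^3-(a_k-\mu_k)^3}{6\sigma^2(b_k-a_k)}\Big\}.$$

*Theorem 2:* Let $U$ have full column rank. The product $\prod_kI_k(g)$ is a lower bound on the likelihood, and it is maximized by $\hat g^{\rm LS}$. After multiplication by a zero-mean Gaussian prior density with covariance $K$, it is maximized by $\hat g^{\rm MAP}$.

*Proof:* Let $z$ be uniform on $[a_k,b_k]$. The $k$th likelihood factor is $(b_k-a_k)\mathbf E[p(z-\mu_k)]$. By Jensen's inequality, it is at least $(b_k-a_k)\exp\mathbf E[\log p(z-\mu_k)]$, which equals $I_k(g)$. Since

$$\mathbf E(z-\mu_k)^2=(\bar z_k-\mu_k)^2+(b_k-a_k)^2/12,$$

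the logarithm of $\prod_kI_k(g)$ is $-\|\bar z-Ug\|^2/(2\sigma^2)$ plus a constant. The prior adds $-g^TK^{-1}g/2$ and another constant. The maximizers are therefore given by (1). ∎

This use of Jensen's inequality is known in machine learning as the uniform dequantization bound [10].

## IV. Bias-compensated estimate

From now on, we work in the Gaussian setting. The first lemma expresses $F$ as an expectation.

*Lemma 3:* For every $g\in\mathbf R^n$,

$$\lambda^2F(g)=\mathbf E\big[U_k\,q(U_k^Tg+\varepsilon_k)\big]. \tag{3}$$

*Proof:* The quantization error is a sawtooth function. Its Fourier series,

$$q(w)-w=\sum_{m\ge1}\frac{2}{\omega_m}\sin(\omega_mw),\qquad w\notin L\mathbf Z, \tag{4}$$

has uniformly bounded partial sums [11, Ch. II]. Let $w=U_k^Tg+\varepsilon_k$. Differentiating the Gaussian identity $\mathbf E\cos(\omega_mw)=\beta_m(g)$ with respect to $g$ gives

$$\mathbf E[U_k\sin(\omega_mw)]=\omega_m\lambda^2\beta_m(g)\,g.$$

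Multiply (4) by $U_k$, take expectations using dominated convergence, and add $\mathbf E[U_kw]=\lambda^2g$. ∎

The second lemma is the key step. Let $c=L\,p(L/2)>0$.

*Lemma 4:* For all $g,g'\in\mathbf R^n$,

$$(g-g')^T\big(F(g)-F(g')\big)\ge c\,\|g-g'\|^2. \tag{5}$$

Moreover, $F$ is a bijection of $\mathbf R^n$, and $F^{-1}$ is Lipschitz with constant $1/c$.

*Proof:* Let $f(x)=\mathbf E[q(x+\varepsilon_k)]$. The function $q$ jumps by $L$ at each threshold. Hence, for $x>x'$,

$$f(x)-f(x')=L\sum_{j\in\mathbf Z}\mathbf P\{x'<jL-\varepsilon_k\le x\}=\int_{x'}^{x}L\sum_{j\in\mathbf Z}p(jL-t)\,\mathrm dt\ge c\,(x-x'),$$

because every $t$ lies within $L/2$ of a threshold.

Now take $x=U_k^Tg$ and $x'=U_k^Tg'$. By (3), the left side of (5) equals

$$\lambda^{-2}\,\mathbf E\big[(x-x')(f(x)-f(x'))\big]\ge c\lambda^{-2}\,\mathbf E(x-x')^2=c\,\|g-g'\|^2.$$

The Cauchy–Schwarz inequality then gives $\|F(g)-F(g')\|\ge c\|g-g'\|$.

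Finally, fix $y\in\mathbf R^n$. The continuous function $\alpha(1+B(\alpha y))$ is zero at $\alpha=0$ and exceeds one at $\alpha=1$. It therefore equals one for some $\alpha$, and then $F(\alpha y)=y$. ∎

We can now prove the bias formula [1, Theorem 14 and Corollary 15] together with the consistency assertion of [1, Theorem 17].

*Theorem 5:* In the Gaussian setting, for every $g_0\in\mathbf R^n$, both $\hat g^{\rm LS}$ and $\hat g^{\rm MAP}$ converge almost surely to $g_0+B(g_0)g_0$. Equation (2) has exactly one solution, and

$$\|\hat g^{\rm BC}-g_0\|\le c^{-1}\|\hat g^{\rm LS}-F(g_0)\|. \tag{6}$$

In particular, $\hat g^{\rm BC}\to g_0$ almost surely.

*Proof:* Regressors that are at least $n$ steps apart share no input sample. So the pairs $(U_k,\varepsilon_k)$ are i.i.d. within each residue class of $k$ modulo $n$. The strong law of large numbers, applied to each class, and Lemma 3 give

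$$U^TU/N\to\lambda^2I,\qquad U^T\bar z/N\to\lambda^2F(g_0).$$

Since $\sigma^2K^{-1}/N\to0$, both estimates in (1) tend to $F(g_0)$. Lemma 4 gives the unique solution $\hat g^{\rm BC}=F^{-1}(\hat g^{\rm LS})$ and the bound (6). ∎

## V. Asymptotic covariance

In this section, $\beta_m$ and $B$ are evaluated at $g_0$, and $D=2\sum_{m\ge1}\omega_m^2\beta_m$. The Jacobian of $F$ at $g_0$ is

$$J=(1+B)I-\lambda^2D\,g_0g_0^T.$$

Define

$$\xi_k=U_k\big(\bar z_k-U_k^TF(g_0)\big),\qquad S_\tau=\lambda^{-4}\,\mathbf E[\xi_k\xi_{k+\tau}^T].$$

*Theorem 6:* In the Gaussian setting, for every $g_0\in\mathbf R^n$, we have $J\succeq cI$ and

$$N\,\mathbf E\big[(\hat g^{\rm BC}-g_0)(\hat g^{\rm BC}-g_0)^T\big]\to P=J^{-1}\Big(\sum_{|\tau|<n}S_\tau\Big)J^{-1}. \tag{7}$$

*Proof:* See Appendix A.

The limit asserted in [1, Theorem 17] is instead

$$\Sigma=\frac{\sigma^2+L^2/12}{\lambda^2}I+4\sum_{m\ge1}\beta_m\Big(\frac1{\omega_m^2}+\sigma^2\Big)\Big(\frac{I}{\lambda^2}-\omega_m^2g_0g_0^T\Big)-B^2g_0g_0^T.$$

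To compare the two, we evaluate $S_\tau$. This calculation is not needed for Theorems 5 and 6. Let $Z_\tau=\lambda^{-2}\mathbf E[U_kU_{k+\tau}^T]$, which is a shift matrix. Put $G=g_0g_0^T$, $v=\lambda^2\|g_0\|^2$, and $\rho_\tau=\lambda^2g_0^TZ_\tau g_0$.

*Proposition 7:* In the Gaussian setting,

$$S_0=\Sigma-B^2\big(\|g_0\|^2I+G\big)+2vBD\,G. \tag{8}$$

For $\tau\neq0$, with $t_{lm}=\omega_l\omega_m\rho_\tau$,

$$\begin{aligned}S_\tau=4\sum_{l,m\ge1}\beta_l\beta_m\Big[&(\sinh t_{lm}-t_{lm})\Big(\frac{Z_\tau}{\lambda^2\omega_l\omega_m}-\frac{\omega_l}{\omega_m}(GZ_\tau+Z_\tau G)\Big)\\&+(\cosh t_{lm}-1)(G+Z_\tau GZ_\tau)\Big].\end{aligned} \tag{9}$$

*Proof:* See Appendix B.

*Corollary 8:* Fix any $n$ and any $\lambda,\sigma,L>0$. Then $P\ne\Sigma$ for all $g_0$ in a neighborhood of the origin.

*Proof:* At $g_0=0$, we have $S_0=\Sigma\succ0$, $S_\tau=0$ for $\tau\ne0$, and $J=(1+B)I$. Hence $P=\Sigma/(1+B)^2$, where $B>0$. Both $P$ and $\Sigma$ are continuous in $g_0$. ∎

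The discrepancy can be large. For $\lambda=\sigma=1$, $L=2\pi$, and $g_0=0$, the series give $\Sigma\approx9.87\,I$ and $P\approx1.57\,I$. In that case the sensor essentially reports a sign, and $P$ agrees with the familiar variance $\pi/2$ of one-bit estimation.

Three effects are missing from $\Sigma$: the Jacobian of the compensation, the correlation between overlapping regressors, and the correction terms in (8). All three are small in the example of [1, Section VIII-A], where $B\approx1.2\cdot10^{-3}$. The traces of $\Sigma$ and $P$ there are about $1.87$ and $1.89$, which explains the agreement with the simulations reported in [1].

## VI. Extensions

*Remark 9 (other distributions):* The monotonicity argument does not depend on Gaussianity. Keep the uniform quantizer, and let the input be strictly stationary and ergodic, with finite $R=\mathbf E[U_kU_k^T]\succ0$. Let the noise be i.i.d., of mean zero, and independent of the input, with a density $p$ such that

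$$c=\inf_tL\sum_jp(jL-t)>0.$$

Redefine $F(g)=R^{-1}\mathbf E[U_kq(U_k^Tg+\varepsilon_k)]$. The ergodic theorem gives $\hat g^{\rm LS}\to F(g_0)$ almost surely. The slope bound in Lemma 4 gives (5) in the inner product defined by $R$. The map $F(g)-g$ is bounded, and it is continuous by dominated convergence. Brouwer's theorem, applied to $g\mapsto y-F(g)+g$, therefore shows that $F$ attains every value $y$. Thus $F^{-1}(\hat g^{\rm LS})$ is well defined and converges to $g_0$ almost surely. Consistency for non-Gaussian distributions was left open after [1, Theorem 18].

*Remark 10 (no noise):* The Gaussian setting has $\sigma>0$, but the proof in [1] starts from the case $\sigma=0$. In that case, (2) need not have a solution, and we set $\hat g^{\rm BC}=0$ when it has none. If $g_0\neq0$, the limits in Theorems 5 and 6 remain valid; see Appendix C.

## VII. Conclusions

For uniform quantization and Gaussian white input and noise, the bias-compensated midpoint estimate is consistent because the smoothed quantizer has slope at least $c>0$. The same inequality makes the Jacobian invertible and controls the second moments of the error. The asymptotic covariance is given by (7)–(9) and differs in general from the expression in [1]. We have not addressed the question of efficiency raised in [1], for which $P$ is the matrix to compare with the Cramér–Rao bound.

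## Appendix

### A. Proof of Theorem 6

The series defining $B(g)$ can be differentiated term by term, so $F$ has a continuous and symmetric Jacobian $\nabla F$. Letting $g'\to g$ along lines in (5) shows that $\nabla F\succeq cI$ everywhere. Put

$$R_N=\frac{U^TU}{N},\qquad \zeta_N=\frac1{\sqrt N}\sum_{k=1}^N\xi_k,\qquad J_N=\int_0^1\nabla F\big(g_0+t(\hat g^{\rm BC}-g_0)\big)\,\mathrm dt.$$

By (1) and (2),

$$J_N(\hat g^{\rm BC}-g_0)=\hat g^{\rm LS}-F(g_0)=R_N^{-1}\zeta_N/\sqrt N.$$

Hence

$$\sqrt N(\hat g^{\rm BC}-g_0)=H_N\zeta_N,\qquad H_N=J_N^{-1}R_N^{-1}. \tag{10}$$

We have $\|H_N\|\le c^{-1}\|R_N^{-1}\|$. By Theorem 5, $H_N\to H=\lambda^{-2}J^{-1}$ almost surely. Two moment bounds allow us to pass to expectations.

First, $\mathbf E\xi_k=0$ by Lemma 3, and $\xi_k$ has moments of all orders. Splitting $\sum_k\xi_k$ into $n$ sums of i.i.d. terms shows that $\mathbf E\|\zeta_N\|^4$ is bounded.

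Second, let $A$ consist of rows $n,2n,\dots,Mn$ of $U$, where $M=\lfloor N/n\rfloor$. Its entries are i.i.d. Gaussian, and $U^TU\succeq A^TA$. For large $N$, therefore,

$$\|R_N^{-1}\|\le N\operatorname{trace}\{(A^TA)^{-1}\}=N\sum_{i=1}^nd_i^{-2},$$

where $d_i$ is the distance from column $i$ of $A$ to the span of the other columns. The variable $d_i^2/\lambda^2$ is chi-squared with $\nu=M-n+1$ degrees of freedom. For $\nu>10$, its moment of order $-5$ is $\prod_{j=1}^5(\nu-2j)^{-1}=O(N^{-5})$. So $\mathbf E\|H_N\|^5$ is bounded for large $N$.

By uniform integrability, $\mathbf E\|H_N-H\|^4\to0$. The Cauchy–Schwarz inequality then gives $\mathbf E\|(H_N-H)\zeta_N\|^2\to0$. In computing the limit of the second moments of (10), we may thus replace $H_N$ by $H$. Since $\xi_k$ and $\xi_{k+\tau}$ are independent for $|\tau|\ge n$,

$$\mathbf E[\zeta_N\zeta_N^T]=\lambda^4\sum_{|\tau|<n}\Big(1-\frac{|\tau|}N\Big)S_\tau,$$

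and (7) follows. ∎

### B. Proof of Proposition 7

Let $x=U_k^Tg_0$ and $x'=U_{k+\tau}^Tg_0$. Both have variance $v$, and their covariance is $\rho_\tau$. Let $h$ be a smooth function with polynomially bounded derivatives. Two Gaussian integrations by parts give

$$\begin{aligned}\lambda^{-4}\mathbf E[U_kU_{k+\tau}^Th(x,x')]={}&\lambda^{-2}Z_\tau\,\mathbf Eh+GZ_\tau\,\mathbf Eh_{11}+Z_\tau G\,\mathbf Eh_{22}\\&+(G+Z_\tau GZ_\tau)\,\mathbf Eh_{12},\end{aligned} \tag{11}$$

where the subscripts of $h$ denote partial derivatives.

We use (4) and the Fourier series $(q(w)-w)^2=L^2/12+4\sum_{m\ge1}\omega_m^{-2}\cos(\omega_mw)$. Averaging over the noise gives

$$\begin{aligned}b(x)&:=\mathbf E[\bar z_k-x\mid x]=\sum_{m\ge1}\frac2{\omega_m}\mathrm e^{-\omega_m^2\sigma^2/2}\sin(\omega_mx),\\ \psi(x)&:=\mathbf E[(\bar z_k-x)^2\mid x]=\sigma^2+\frac{L^2}{12}+4\sum_{m\ge1}\Big(\frac1{\omega_m^2}+\sigma^2\Big)\mathrm e^{-\omega_m^2\sigma^2/2}\cos(\omega_mx).\end{aligned}$$

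In particular, $\mathbf E\,b'(x)=B$ and $\mathbf E\,b'''(x)=-D$.

For $\tau=0$, conditioning on the input shows that $S_0$ is given by (11) with $h=\psi(x)-2Bx\,b(x)+B^2x^2$. The right side of (11) reduces to $\lambda^{-2}I\,\mathbf Eh+G\,\mathbf Eh''$. For the three functions $\psi(x)$, $x\,b(x)$, and $x^2$, this equals, respectively,

$$\Sigma+B^2G,\qquad B\|g_0\|^2I+(2B-vD)G,\qquad \|g_0\|^2I+2G.$$

Combining them gives (8).

For $\tau\ne0$, the two noise samples are independent. So $S_\tau$ is given by (11) with $h=r(x)r(x')$, where $r(x)=b(x)-Bx$. We have

$$\mathbf E[\sin(\omega_lx)\sin(\omega_mx')]=\mathrm e^{-(\omega_l^2+\omega_m^2)v/2}\sinh t_{lm},$$

and the same identity holds with cosines and $\cosh$. Also, $\mathbf E[x'\phi(x)]=\rho_\tau\mathbf E\phi'(x)$ for $\phi=b$ and $\phi=b''$. It follows that

$$\begin{aligned}\mathbf Eh&=4\sum_{l,m}\frac{\beta_l\beta_m}{\omega_l\omega_m}(\sinh t_{lm}-t_{lm}),\\ \mathbf Eh_{11}=\mathbf Eh_{22}&=-4\sum_{l,m}\frac{\omega_l}{\omega_m}\beta_l\beta_m(\sinh t_{lm}-t_{lm}),\\ \mathbf Eh_{12}&=4\sum_{l,m}\beta_l\beta_m(\cosh t_{lm}-1).\end{aligned}$$

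Substitution into (11) gives (9). Since $|\rho_\tau|\le v$, we have $\beta_l\beta_m\mathrm e^{|t_{lm}|}\le\mathrm e^{-(\omega_l^2+\omega_m^2)\sigma^2/2}$. All the series therefore converge absolutely and locally uniformly in $g_0$. ∎

### C. Proof of Remark 10

For $\sigma=0$, Lemma 3 holds for $g\ne0$, so again $\hat g^{\rm LS}\to F(g_0)$ almost surely. Let $\eta$ be a standard normal variable with density $\varphi$. Then $F(g)=\kappa(\|g\|)\,g/\|g\|$, where (3) and integration by parts give

$$\kappa(s)=\lambda^{-1}\mathbf E[\eta\,q(\lambda s\eta)]=\frac L\lambda\sum_{j\in\mathbf Z}\varphi\Big(\frac{jL}{\lambda s}\Big).$$

Termwise differentiation shows that $\kappa'>0$, and $\kappa(s)\ge s$ because $B>0$. So $F$ is a diffeomorphism from $\mathbf R^n\setminus\{0\}$ onto $\{y:\|y\|>L\varphi(0)/\lambda\}$. This proves consistency.

For the covariance, write $\hat g^{\rm BC}-g_0=T_N\Delta_N$, where $\Delta_N=\hat g^{\rm LS}-F(g_0)$. When $\hat g^{\rm LS}$ lies in a small fixed ball around $F(g_0)$, let $T_N$ be the average of the Jacobian of $F^{-1}$ along the segment joining these two points. Otherwise, let $T_N=(\hat g^{\rm BC}-g_0)\Delta_N^T/\|\Delta_N\|^2$. Since $\|\hat g^{\rm BC}\|\le\|\hat g^{\rm LS}\|$, the matrices $T_N$ are bounded by a constant. They converge almost surely to $J^{-1}$, so Appendix A applies with $T_N$ in place of $J_N^{-1}$. ∎
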